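# Russian Roulette on Graphs: Equilibrium Capture with Unbounded Cop Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Kehagias proved that if his $N$-player *Generalized Cops and Robbers* game has a capturing Nash equilibrium from every initial state, then the graph is cop-win. We determine how far this extends when strategies may be randomized and the chain of pursuers is replaced by any *pursuit relation* in which no two players pursue each other. The hypothesis bounds the cop number if and only if the relation is acyclic or $N\le 3$. For every other relation, including *Cyclic Cops and Robbers* with four or more players, we construct arbitrarily large connected $n$-vertex graphs, of cop number at least $\sqrt n/89$, on which every initial state has a subgame perfect equilibrium ending in capture with probability one. Yet from almost all of these initial states every player could evade capture forever, and no deterministic Nash equilibrium ends in capture.

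## 1 Introduction

We study what capture in equilibrium reveals about the *cop number* $c(G)$ of a graph. Our starting point is the Generalized Cops and Robbers (GCR) game of Kehagias [8], a multi-player version of classic Cops and Robbers [10].

In GCR, players $P_1,\dots,P_N$ move in turn on a graph $G$, each $P_j$ with $j<N$ pursues $P_{j+1}$, and the first capture ends the game. Call $G$ *capturable* if every initial state has a Nash equilibrium (NE) with a positive probability of capture. Working with deterministic strategies, Kehagias proved that capturable graphs have $c(G)=1$ [8, Theorems 5.5 and 6.2]. He also proposed letting an arbitrary relation specify who pursues whom [8, Section 7]. His example was Cyclic Cops and Robbers, in which three players pursue each other in a circle.

Behind his theorem lies a simple principle: a player who can escape forever is never captured in equilibrium. With randomized strategies, however, such a player might accept some risk in return for a chance to capture someone else. We show that all players on a pursuit cycle can be drawn into such a gamble, provided the game has at least four players. The cop number of a capturable graph behaves as follows.

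| Pursuit relation | Deterministic NE | Randomized NE |
|---|---|---|
| Acyclic, at most $\Delta$ pursuers per player | $\le\Delta$ | $\le\Delta$ |
| Directed cycle, $N=3$ | $\le 2$ | $\le 2$ |
| Directed cycle, $N\ge4$ | $1$ ($N$ even), $\le2$ ($N$ odd) | unbounded |
| Any other relation containing a directed cycle | not determined here | unbounded |

Mutual pursuit between two players is excluded throughout. The unbounded entries are our main result. In the examples the cop number is at least a constant times $\sqrt n$, which by Meyniel's conjecture (see [4]) is the largest possible order for connected graphs. The equilibria are subgame perfect, so they use no incredible threats. They do depend on the history of play.

The closest work on pursuit, besides [8], is that of Konstantinidis and Kehagias [9]. They relate capturing equilibria to the cop number for several selfish cops and one robber, again with deterministic strategies. Both papers justify this restriction by perfect information. It is harmless for best responses, but it can change the set of equilibrium outcomes. Ummels and Wojtczak [11, Proposition 3] showed this for abstract turn-based games: a lottery by an indifferent player can retain two players, one of whom would otherwise opt out. We use the same idea. Our task is to realize it in a pursuit game, where moves are reversible, anyone may stand still, and the payoffs cannot be designed.

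We also borrow punishment by worst equilibria from Abreu [1], the use of separately convex functions of martingales from Aumann and Hart [3], and two evasion arguments from Aigner and Fromme [2].

Section 2 contains definitions and basic lemmas. Section 3 treats acyclic relations. Section 4 proves the upper bounds for Cyclic Cops and Robbers. Section 5 gives the construction and the resulting classification, and Section 6 concludes.

## 2 Preliminaries

We use the following notation.

1. Graphs are finite, simple, undirected and connected. The closed neighborhood of a vertex $x$ is $N[x]$, and $N[Y]=\bigcup_{y\in Y}N[y]$.
2. The *cop number* $c(G)$ is the least number of cops who can force capture in the classic game. There the cops choose their vertices, the robber chooses his, and the two sides move alternately, cops first.
3. A *pursuit relation* $H$ is a digraph on the players $P_1,\dots,P_N$ without loops or 2-cycles. If $X\to Y$ is an arc, then $X$ is a *pursuer* of $Y$, $Y$ is a *target* of $X$, and the two are *related*.
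4. The payoff vector $\mathbf 1_X$ gives $1$ to player $X$ and $0$ to all others.

GCR corresponds to the directed path $P_1\to\dots\to P_N$. We speak of Cyclic Cops and Robbers when $H$ is a directed cycle through all players, in any order.

A *state* lists the players' vertices and names the player to move. The players move in the cyclic order of their numbering, and a *round* is any $N$ consecutive turns. A player on $x$ may move to any vertex of $N[x]$, so staying counts as a move.

The game ends at the first time $T$ at which two related players share a vertex. A player who then shares his vertex with a pursuer is *captured* and receives $-\gamma^T$. A player who shares it with a target but with no pursuer *wins* and receives $\gamma^T$. All other payoffs, including those of infinite play, are $0$. This is the rule of [8, Section 6], applied to a general relation. The discount factor $\gamma\in(0,1)$ is arbitrary.

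A *strategy* assigns a probability distribution on moves to each history at which the player is to move. It is *deterministic* if these are all point masses. A profile is an NE if no player can raise his expected payoff alone. It is a *subgame perfect equilibrium* (SPE) if it induces an NE after every history.

We call $G$ *$H$-capturable* if every initial state has an NE with positive probability of capture. If these NE can be chosen deterministic, $G$ is *deterministically $H$-capturable*.

Two standard facts apply, since the game has perfect information, finite move sets and discounted payoffs.

1. Deterministic SPE exist and form a compact set in the product topology [6].
2. A profile is an SPE if and only if no player gains, after any history, by changing only his current move [7, Section 4.2].

By the first fact, each player $X$ has a least deterministic SPE payoff $w^X(s)$ in the game starting at state $s$. If a move of $X$ leads to $s$, we call $w^X(s)$ the *worth* of that move.

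A player is *safe* at a state if he has a strategy under which he is never captured, whatever the others do.

**Lemma 2.1.** *A player who is safe at the initial state receives at least $0$ in every NE. In particular, he is not captured in any deterministic NE.*

**Proof.** His safe strategy guarantees him at least $0$. ∎

**Lemma 2.2.** *In a deterministic SPE, a player whose move ends the game wins, and nobody else wins.*

**Proof.** Measured from the current state, moving onto a pursuer yields $-\gamma$, whereas staying yields at least $-\gamma^2$. So the last move is not onto a pursuer. Every related pair sharing a vertex contains the last mover, who is therefore the pursuer in that pair. ∎

A *plan* is a probability distribution on finitely many finite histories with a common initial state, none a prefix of another. To each history that does not end in capture we attach an SPE starting at its last state.

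**Lemma 2.3.** *Suppose that at every turn of a plan the planned moves give the mover the same expected payoff $v$, measured from the state after the move, and that all his other moves have worth at most $v$. Then some SPE follows the plan. It is deterministic if the plan and the attached SPE are.*

**Proof.** After the first unplanned move, switch to a deterministic SPE that is worst for the player who made it. No change of a single move is profitable. ∎

## 3 Acyclic Pursuit Relations

For acyclic relations the argument of [8] survives randomization.

**Theorem 3.1.** *Let $H$ be acyclic, with at most $\Delta$ pursuers per player. If $G$ is $H$-capturable, then $c(G)\le\Delta$.*

**Proof.** Suppose $c(G)>\Delta$. Place the players one by one, pursuers before their targets. Put each on a vertex from which a robber escapes forever from cops who start at his pursuers' vertices and move first. Each pursuer moves at most once before the player's first turn, and once between consecutive turns. Hence every player is safe.

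Take any NE from this state. If the targets of $X$ are almost surely not captured, then $X$ almost surely does not win. By Lemma 2.1 he is then almost surely not captured. Induction, starting from the players without targets, shows that capture has probability zero. ∎

In particular, a graph that is capturable for GCR is cop-win even when randomized strategies are allowed.

## 4 Cyclic Cops and Robbers

In this section $H$ is a directed cycle through all $N\ge3$ players.

### 4.1 Deterministic Equilibria

**Lemma 4.1.** *If $c(G)\ge3$, or if $N$ is even and $c(G)\ge2$, then there is a state at which all players are safe.*

**Proof.** A vertex $u$ is a *corner* if $N[u]\subseteq N[v]$ for some $v\ne u$. Deleting a corner does not lower the cop number. Indeed, cops who win on $G-u$ can catch the robber's image under $u\mapsto v$, and they catch the robber at most one move later.

Delete corners until none remains, obtaining $G'$. Composing the maps $u\mapsto v$ gives a map $\rho:G\to G'$ that fixes $G'$ and sends adjacent vertices to adjacent or equal ones.

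A maximal independent set of $G'$ is dominating, so it has at least $c(G')\ge c(G)$ vertices. A cycle is 3-colorable, and 2-colorable if its length is even. We can therefore place the players on this set with related players on distinct vertices.

Each player now remains in $G'$ and ends each turn outside the closed neighborhood of his pursuer's image. After the pursuer moves, this image $y$ differs from the player's vertex $x$. Since $x$ is not a corner of $G'$, he has a move within $G'$ that avoids $N[y]$. ∎

Lemmas 2.1 and 4.1 give the following.

**Theorem 4.2.** *If $G$ is deterministically capturable for Cyclic Cops and Robbers, then $c(G)\le2$. If moreover $N$ is even, then $c(G)=1$.*

### 4.2 Randomized Equilibria with Three Players

**Theorem 4.3.** *In three-player Cyclic Cops and Robbers, if all players are safe at the initial state, then every NE has capture probability zero. Hence every capturable graph has $c(G)\le2$.*

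**Proof.** Index the players by $\mathbb Z_3$ so that $j$ pursues $j+1$. They occupy distinct vertices until the game ends. So the realized payoff vector $Q$ is either $0$ or $\gamma^T(\mathbf 1_j-\mathbf 1_{j+1})$ for some $j$.

Fix an NE, and let $U_t$ be the conditional expectation of $Q$ given the history up to time $t$. This is a bounded martingale in the plane $u^0+u^1+u^2=0$, and it converges almost surely to $Q$. After a history of positive probability, the mover is indifferent among the moves he uses. Hence his coordinate of $U_t$ does not change when he moves.

Define
$$F_j(u)=\max(u^{j+1},0)\cdot\max(-u^j,0).$$
This function is convex on every line of the plane along which one coordinate is constant. That is clear if $u^j$ or $u^{j+1}$ is constant. If $u^{j+2}$ is constant, then $F_j$ is a product of two nonnegative, nondecreasing, convex functions of $u^{j+1}$.

Thus $F_j(U_t)$ is a bounded nonnegative submartingale with limit $F_j(Q)=0$. It follows that $F_j(U_t)=0$ almost surely for all $j$ and $t$.

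By Lemma 2.1 the coordinates of $U_0$ are nonnegative, so $U_0=0$. Suppose $U_t=0$ and player $j$ moves. Then $U^j_{t+1}=0$, so $U^{j+2}_{t+1}=-U^{j+1}_{t+1}$. Now $F_{j+1}(U_{t+1})=0$ forces $U^{j+1}_{t+1}\ge0$. This coordinate has conditional mean zero, so $U_{t+1}=0$ almost surely. By induction $Q=0$ almost surely.

The last assertion follows from Lemma 4.1. ∎

**Example 4.4.** The bound $2$ is attained for the relation $P_1\to P_2\to P_3\to P_1$ of [8]. Take the 4-cycle, which has cop number $2$, and put the players on distinct vertices. If the mover is adjacent to his target, he can win at once. Otherwise they are opposite each other. The target, who moves next, is then adjacent to his own target. So every SPE ends in capture within two turns.

## 5 Pursuit Cycles in Games with $N$ Players, $N\ge4$

From now on $N\ge4$ and $H$ contains a directed cycle. Fix a shortest one, of length $k\ge3$. It has no chords, since a chord would give a shorter directed cycle.

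We call its members *ring players* and name them $R_0,\dots,R_{k-1}$, with subscripts modulo $k$, so that **$R_{i+1}$ pursues $R_i$**. All other players are *bystanders*. They may be related to anyone.

### 5.1 The Graph

Fix an integer $M\ge N$ and, by Bertrand's postulate, a prime $q$ with $44(M+1)\le q\le88(M+1)$. The graph $G_M$ consists of a *trap* and a *field*.

The trap $W$ has eleven vertices: $b$, $z$, and $d_j,e_j,f_j$ for $j\in\mathbb Z_3$. Its edges are as follows.

1. The eight vertices $b,z,e_j,f_j$ are pairwise adjacent, except for the three pairs $e_jf_j$.
2. The neighbors of $d_j$ in $W$ are $e_{j-1}$, $f_{j-1}$ and $b$.

We partially order $W$. The vertices *above* $d_j$ are $e_j,f_j,f_{j+1},z,b$. The vertices above $e_j$ are $f_j,z$. All other vertices are maximal. Every chain has at most three elements.

The field has vertex set $\mathbb F_q^2$, and its vertices carry *labels* from $W\cup\{0,1,\dots,10\}$. Each column $\{\alpha\}\times\mathbb F_q$ receives a single label, and each of the 22 labels is used on at least $2M+2$ columns. Two labels are *compatible* if both lie in $W\cup\{0\}$, or if they are integers differing by at most one. The remaining edges are as follows.

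3. Distinct field vertices $(\alpha,\beta)$ and $(\alpha',\beta')$ are adjacent if their labels are compatible and $\beta+\beta'=\alpha\alpha'$.
4. A field vertex with label $u\in W$ is adjacent to $u$ and to all trap vertices above $u$.

Rule 3 is a labelled version of the classical construction of graphs without 4-cycles [5]. Vertices with integer labels have no neighbors in $W$. Note that a player *on $u$* is in the trap, whereas a player *with label $u$* is in the field.

The definitions give
$$
\begin{aligned}
&N[d_j]\setminus N[v]=\{d_j\}\quad\text{for } v\in\{e_j,f_j,f_{j+1},z\}, && N[d_j]\subseteq N[b],\\
&N[e_j]\setminus N[f_j]=\{e_j\}, && N[e_j]\setminus N[z]=\{d_{j+1}\}.
\end{aligned}\tag{5.1}
$$

**Lemma 5.1.** *Let $Y$ be a set of at most $M$ field vertices.*

1. *Every label occurs outside $N[Y]$.*
2. *A field vertex $x\notin Y$ has a neighbor outside $N[Y]$ with any given label compatible with its own.*

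*Moreover, $G_M$ is connected and $c(G_M)\ge M+1\ge\sqrt n/89$, where $n=q^2+11$ is its order.*

**Proof.** For $y\in Y$, the set $N[y]$ meets each column in at most two vertices. Since $q>2M$, part 1 follows.

Two field vertices have at most one common neighbor in the field, as one sees by subtracting their equations. So $N[y]$ contains at most two field neighbors of $x$. But $x$ has at least $2M+1$ neighbors with each compatible label. This proves part 2.

It follows that every field vertex has a path to $b$, and $b$ is adjacent to the rest of $W$. Also, a robber evades $M$ cops by starting on, and always moving to, an integer-labelled vertex outside their closed neighborhoods. Finally, $n\le88^2(M+1)^2+11\le89^2(M+1)^2$. ∎

### 5.2 Retreats

A player in $W$ is *pinned* if one of his pursuers is on a vertex above his own. A turn is *free* if the mover is not pinned. In particular, players in the field have free turns.

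A *retreat* is a move to a field vertex outside the closed neighborhoods of all the mover's pursuers, and of all his targets who are in the field.

**Lemma 5.2.**

1. *At a free turn a retreat is available, and the mover is safe both before and after it.*
2. *Suppose a move of $X$ does not win at once, and the next turn of each target of $X$ is bound to be free. Then the move has worth at most $0$.*

**Proof.** Apply Lemma 5.1 to the positions of the players in the field who are related to the mover. From the field he chooses an integer label. From $u\in W$ he chooses label $u$, whose trap neighbors hold no pursuer. After retreating he cannot be captured before his next turn, which is again free. This proves part 1.

For part 2, we may assume the move does not end the game. By Lemma 2.2, in a deterministic SPE $X$ cannot win before his next turn. By then each target has had a free turn, so by Lemma 2.1 none of them is captured. ∎

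**Lemma 5.3.** *Suppose $m$ players start in $W$. Suppose all players retreat at every free turn, except possibly one who remains in the field throughout. Then within $3m$ rounds either the game ends or all $m$ have had a free turn.*

**Proof.** Call one of the $m$ players *waiting* if he has not yet had a free turn. Nobody enters $W$ from the field, so everyone in $W$ is waiting.

If a waiting player's next turn is not free, he is pinned by a waiting player on a higher vertex. The latter is still there at his own next turn, less than a round later. Since chains have at most three elements, some waiting player has a free turn within three rounds. Repeat this argument. ∎

A *greedy play* is one in which each move has maximal worth, and is a retreat whenever the turn is free and the maximal worth is at most $0$. This is possible because retreats have worth at least $0$. Lemma 2.3 gives the following.

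> **(G)** Any finite initial part of a greedy play, continued by any deterministic SPE, is the play of a deterministic SPE.

### 5.3 Standoffs

We now bound the worth of deviations. A state is *orderly* if all bystanders have label $10$, at most three players are in $W$, and the mover is not adjacent to any of his targets. A move of $R_i$ is *pinning* if it ends on a vertex above that of $R_{i-1}$.

**Lemma 5.4.** *In an orderly state, only a pinning move of a ring player can have positive worth.*

**Proof.** No move wins at once, and a move onto a pursuer has worth $-1$. Consider the other moves.

Suppose $R_i$ makes a move that is not pinning. His targets are $R_{i-1}$ and possibly some bystanders. The bystanders are in the field and cannot enter $W$ in one move. As the ring has no chords, the next turn of $R_{i-1}$ is free. Lemma 5.2 applies.

Suppose next that a bystander $X$ makes a move of positive worth, and follow a greedy play from the resulting state. By (G), every initial part of it extends to a deterministic SPE, which $X$ must win. By Lemma 2.2, no other player ever has a move of positive worth. So all the others retreat at every free turn.

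After the initial move $X$ has label at least $9$, so he keeps an integer label for nine rounds. By Lemma 5.3, within these rounds either the game ends or every other player has a free turn.

In the second case all the others become safe, so $X$ does not win. In the first case his victim has had a turn, but no free turn. The victim is therefore in $N[W]$, which $X$ cannot have reached. Both cases are contradictory. ∎

A player who moves next to his pursuer is not automatically lost. The pursuer's own pursuer might shield him by sharing his vertex. The next lemma deals with this.

Let all bystanders have label $10$, and let $R_{j+1}$ be on $y$. A move of $R_j$ to $x\in N[W]$ is a *blunder* if $x=y$. It is also a blunder if $x$ is adjacent to $y$, the game continues, and after the move the following hold.

- **(B1)** No player who moves before $R_{j+1}$ is adjacent to one of his own targets.
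- **(B2)** $R_{j+2}$ is not on $x$.
- **(B3)** Either $x$ is not above $y$, or $k=3$.

**Lemma 5.5.** *After a blunder of $R_j$, there is a deterministic SPE in which he is captured no later than the next turn of $R_{j+1}$.*

**Proof.** Assume $x\ne y$. Until the turn of $R_{j+1}$, let each player win at once if he can, and otherwise stay. Then let $R_{j+1}$ move to $x$. If $R_{j+2}$ moves to $x$, or if the game outlasts the turn of $R_{j+1}$, switch to any deterministic SPE. By (B1), the resulting play is that everybody stays and then $R_j$ is captured.

We check single deviations at histories before the switch. The move of $R_{j+1}$ wins, since none of his pursuers is on $x$, and an immediate win is optimal.

A player told to stay receives $0$. Indeed, by (B1) no pursuer still to move before $R_{j+1}$ can reach him, and $R_{j+1}$ captures only $R_j$. If he deviates, the game still ends before his next turn and he does not win.

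The one exception is a move of $R_{j+2}$ to $x$. If $k=3$, this is a move onto his pursuer. Otherwise, by (B3) and Lemma 5.2, each of his targets is safe at a turn preceding his own next turn. By Lemmas 2.1 and 2.2 he does not win. ∎

In what follows, subscripts of players are taken modulo $k$ and subscripts of trap vertices modulo $3$.

**Definition 5.6.** A state is a *standoff* of index $i\in\mathbb Z$ if the following hold.

1. All bystanders have label $10$.
2. $R_{i-1}$ is on $d_i$, and $R_i$ is on $e_i$, $f_i$, $f_{i+1}$ or $z$.
3. The other ring players have label $b$, with at most one exception. The exception is of one of these types:
   - (a) $R_{i-2}$ is on $d_{i-1}$;
   - (b) one player has label $d_{i-1}$;
   - (c) $R_{i+1}$ is on $f_i$ or $z$, which is allowed only when $R_i$ is on $e_i$.
4. No two related players are on equal or adjacent vertices, unless they are $R_i$ on $e_i$ and $R_{i+1}$ on $z$. We call this situation *check*, and require that in check $R_i$ moves before $R_{i+1}$.

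Standoffs are orderly. The *default move* in a standoff is to stay, except that in check $R_i$ moves to $d_{i+1}$. Default moves lead to standoffs. In particular, the move out of check gives one of index $i+1$ and type (a).

**Lemma 5.7.** *In a standoff the following hold.*

1. *Every non-default move of a pinned player is a blunder.*
2. *There is a deterministic SPE without capture, and every move has worth at most $0$.*

**Proof.** The pinned players are $R_{i-1}$ and, in type (c), $R_i$. By (5.1), each of their non-default moves ends on or next to the ring pursuer. In the latter case we verify the three conditions.

For (B1), the only adjacent related pair not involving the mover is the pair in check. That case arises only when the mover is $R_{i-1}$, and his pursuer $R_i$ moves before $R_{i+1}$.

If (B2) failed, the players on $x$ and $y$ would be the pair in check. Then $R_{i-1}$ would have moved from $d_i$ to $z$, which is impossible.

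For (B3), the vertex $y$ is maximal unless $y=e_i$ and the mover is $R_{i-1}$. But $d_i$ is adjacent to neither $f_i$ nor $z$. This proves part 1.

We next show that a move which does not lead to a standoff has worth at most $0$. By part 1 and Lemmas 5.4 and 5.5, only pinning moves by unpinned players need attention. There are two cases.

**Case A: $R_i$ is unpinned and moves to a vertex $x$ above $d_i$.** Then $R_{i+1}$ has label $b$ or $d_{i-1}$, or else $k=3$ and he is on $d_{i-1}$. In each case he is adjacent to $b$.

If $x$ is adjacent to $R_{i+1}$, the move is a blunder. Conditions (B1) and (B2) hold because there is no check, and (B3) holds because $R_{i+1}$ is in the field or $k=3$. If $x$ is not adjacent to $R_{i+1}$, then $x\neq b$ and the new state is a standoff.

**Case B: $R_i$ is on $e_i$, and $R_{i+1}$ moves to $f_i$ or $z$.** These vertices cannot be reached from label $b$ or from the vertex $d_{i-1}$. So $R_{i+1}$ is the exceptional player, of type (b) or (c). His pursuer $R_{i+2}$ therefore has label $b$, or is on $d_i$ if $k=3$. Neither position is adjacent to $f_i$ or $z$, so the new state is a standoff.

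Now let everybody make default moves as long as the state is a standoff. After a move to any other state, switch to a deterministic SPE that is worst for its maker. Each standoff yields payoff $0$ to all players, and no single deviation is profitable. So this is an SPE from every standoff. Consequently moves that lead to standoffs also have worth at most $0$. ∎

### 5.4 The Roulette

A state is *calm* if all players are in the field and no two related players are on equal or adjacent vertices. By Lemma 5.2, at a calm state every player is safe and every move has worth at most $0$.

We now let the ring players enter the trap one after another. A lottery decides which of them is captured. Its odds make each player's discounted chance of winning equal to his discounted chance of being captured.

**Lemma 5.8.** *From every calm state there is an SPE that surely ends in capture within $20N$ rounds and gives every player expected payoff $0$.*

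**Proof.** We describe a plan as a list of instructions. Each is carried out at the named player's first turn after the previous instruction, and meanwhile everybody else stays. A move to a given label goes to a vertex outside the closed neighborhoods of related players in the field. Such vertices exist by Lemma 5.1, and we fix all choices in advance.

**I. The plan.** One at a time, the bystanders walk to label $10$, $R_0$ to label $d_1$, $R_1$ to label $e_1$, and the other ring players to label $b$. Then $R_0$ moves onto $d_1$, and $R_1$ moves onto $e_1$. We call this the *preparation*.

*Stage $i$*, for $i=1,\dots,k$, begins with $R_{i-1}$ on $d_i$, with $R_i$ on $e_i$, and with the other ring players at label $b$. First $R_{i+1}$ moves to label $d_{i-1}$ and then onto $f_i$. A *draw* then selects one of two continuations.

- *Fire.* $R_{i+1}$ moves to label $f_i$. Then $R_i$ moves onto $b$, and then onto $d_i$, capturing $R_{i-1}$.
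- *Pass.* $R_{i+1}$ moves onto $z$. Then $R_i$ moves onto $d_{i+1}$, and $R_{i+1}$ moves onto $e_{i+1}$. Finally $R_{i-1}$ moves to label $d_i$ and then to label $b$. Stage $i+1$ begins.

The draws are made as follows.

1. For $i\le k-2$, player $R_{i+1}$ randomizes between the first moves of the two continuations.
2. For $i=k-1$, choose a player other than $R_{k-2},R_{k-1},R_0$. He stays to signal *fire*, or moves to another vertex with the same label to signal *pass*. This is the only use of $N\ge4$.
3. For $i=k$, the result is always *fire*.

Thus for $i<k$, the maker of draw $i$ is none of $R_0,R_{i-1},R_i$. Every branch has at most $11N+2+8k\le20N$ instructions, each taking at most one round.

**II. The odds.** Let $\tau_i$ be the capture time in the branch that fires at stage $i$. Give this branch probability $p_i=\kappa\gamma^{-\tau_i}$, where $\kappa>0$ makes the sum equal to one. So draw $i$ fires with probability $p_i/(p_i+\dots+p_k)$.

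Given that the first $i-1$ draws pass, the expected payoff vector, discounted to time $0$, is
$$
\frac{\kappa}{p_i+\dots+p_k}\sum_{j=i}^k\bigl(\mathbf 1_{R_j}-\mathbf 1_{R_{j-1}}\bigr)
=\frac{\kappa}{p_i+\dots+p_k}\bigl(\mathbf 1_{R_0}-\mathbf 1_{R_{i-1}}\bigr).\tag{5.2}
$$
For $i=1$ this is zero.

After draw $i$, the expected payoff vector is a positive multiple of $\mathbf 1_{R_i}-\mathbf 1_{R_{i-1}}$ if the draw fires, and of $\mathbf 1_{R_0}-\mathbf 1_{R_i}$ if it passes. The maker of the draw receives $0$ either way, as Lemma 2.3 requires.

Moreover, *a player with negative expected payoff is always pinned*. After draw $i$ fires, this player is $R_{i-1}$, who is on $d_i$ with his pursuer on $e_i$ or $b$. After draw $i$ passes, and until the next draw, it is $R_i$. He is either on $e_i$ with his pursuer on $f_i$ or $z$, or on $d_{i+1}$ with his pursuer on $z$ or $e_{i+1}$.

**III. Deviations.** We check that no unplanned move is worth more than the planned payoff.

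*During the preparation*, all expected payoffs are $0$. The states are calm until $R_0$ enters $d_1$, and orderly afterwards. The only pinning moves are then those of $R_1$ to $e_1$, $f_1$ or $z$, and these produce standoffs. By Lemmas 5.2, 5.4 and 5.7, every move has worth at most $0$.

*During the stages, until the first move of a Fire continuation is made*, every state is a standoff. It has index $i$ from the start of stage $i$ until $R_i$ moves onto $d_{i+1}$, and index $i+1$ for the rest of that stage. Lemma 5.7(2) handles every mover whose expected payoff is nonnegative.

A mover with negative expected payoff is pinned, and his planned move is the default move. Any other move is a blunder. By Lemma 5.5 it can be punished by capture no later than his ring pursuer's next turn. In the plan he is never captured earlier than that turn, so he does not gain.

*After $R_{i+1}$ has moved to label $f_i$*, there are three kinds of mover.

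1. The plan lets $R_i$ win at once from $b$, or at his following turn from $e_i$. By Lemma 2.2, no deterministic SPE lets him win sooner.
2. Every move of $R_{i-1}$ other than staying is a blunder. By (5.1) it ends on or next to $R_i$. No other related pair is adjacent, $R_{i+1}$ is outside $N[d_i]$, and no vertex of $N[d_i]$ is above $e_i$ or $b$. As before, he does not gain.
3. Every other player receives $0$ and moves in an orderly state. He has no pinning move: $R_{i+1}$ moves only when $R_i$ is on the maximal vertex $b$, and the remaining ring players have their targets in the field. Lemma 5.4 applies.

By Lemma 2.3, some SPE follows the plan. ∎

**Theorem 5.9.** *Let $H$ be a pursuit relation on $N\ge4$ players that contains a directed cycle. For every $M\ge N$ and $\gamma\in(0,1)$, the connected $n$-vertex graph $G_M$ has the following properties.*

1. *$c(G_M)\ge M+1\ge\sqrt n/89$.*
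2. *Every initial state has an SPE that ends in capture with probability one.*
3. *From all but an $O(N^2/\sqrt n)$ fraction of the initial states, every player is safe and no deterministic NE ends in capture.*

**Proof.** Part 1 is in Lemma 5.1.

For part 2, follow a greedy play from the given state. Suppose it reaches a capture or contains a move of positive worth. Stop it there and continue with any deterministic SPE. By (G), we obtain an SPE that ends in capture.

Otherwise every available move along the play has worth at most $0$, and everybody retreats at every free turn. By Lemma 5.3, all players are in the field after $3N$ rounds. After one more round the state is calm, because in each related pair the later mover has avoided the other. Attach the SPE of Lemma 5.8. All expected payoffs along the initial part are then $0$, so Lemma 2.3 gives the required SPE.

For part 3, all players are safe at a calm state, and Lemma 2.1 applies. A field vertex has at most $q$ field neighbors. Hence the fraction of states that are not calm is at most $\bigl(11N+\binom N2(q+1)\bigr)/q^2$. ∎

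A pursuit relation on at most three players is acyclic or is a directed triangle. Theorems 3.1, 4.3 and 5.9 therefore give the classification.

**Theorem 5.10.** *Let $H$ be a pursuit relation on $N$ players. The cop numbers of $H$-capturable graphs are bounded if and only if $H$ is acyclic or $N\le3$.*

## 6 Conclusion

Kehagias's link between equilibrium capture and cop number extends to randomized strategies for all acyclic pursuit relations. It also extends to his three-player Cyclic Cops and Robbers, with the sharp bound $2$. For every other relation without mutual pursuit there is no bound at all. Even a fourth player who is related to nobody destroys the bound for the triangle, since he can make the one draw on which none of the other three is indifferent.

Two questions remain. Our equilibria punish deviators according to the history, and we do not know whether Theorem 5.9 holds with positional randomized strategies. We also do not know whether deterministic capturability bounds the cop number for every pursuit relation. Theorems 3.1 and 4.2 prove this for acyclic relations and for directed cycles.
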